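\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{A Sufficiently Strong Link Does Not Change the Capacity Region of the $K$-User Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a cross link of a real scalar $K$-user Gaussian interference channel can be deleted without changing the capacity region once its gain exceeds an explicit finite threshold. Nothing is assumed about the other cross links. Several such links can be deleted together if those ending at a common receiver are sufficiently separated in strength. The threshold involves receivers other than the one where the link ends, and this cannot be avoided: in a family of 3-user channels, a link reduces capacity although it exceeds the classical very strong interference condition by an arbitrarily large factor. Its squared gain is within a factor of 28 of our threshold. We also give a 4-user channel in which two arbitrarily strong links into one receiver reduce capacity.
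\end{abstract}

\section{Introduction}
Very strong interference is commonly regarded as equivalent to no interference. For the 2-user Gaussian interference channel (IC), this was proved in \cite{Carleial} when both cross links are very strong. If only one is very strong and the other is strong, it follows from the capacity region in \cite{Sato}. Less is known if the other link is weak. Deleting the strong link then leaves a one-sided IC. The two channels have the same capacity region when the product of the normalized cross gains equals one \cite{Costa}. When the product is larger, they have the same Han--Kobayashi region with Gaussian inputs \cite{MK,ZZC}. A description of the capacity regions by Gaussian inputs is claimed in the preprint \cite{Claim}, but later work still treats the one-sided problem as open \cite{Liu}, and we do not rely on that claim.

Several results exist for more users. In \cite{SJVJ}, lattice codes were used to find gains for which all cross links of the symmetric IC are harmless. In \cite{CS}, Chaaban and Sezgin found the capacity region of the 3-user IC in which every receiver has one strong and one very strong interferer. The very strong gains do not appear in that region, and deleting these links leaves it unchanged. Discrete memoryless versions were given in \cite{AR}, and related regimes in \cite{Farsani}.

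These multi-user results first identify an optimal code and then observe that the very strong interference can be decoded. This route is closed when the optimal codes are unknown. Gaussian Han--Kobayashi coding is not always optimal even for two users \cite{Wydaeghe}, and the mutual information inequality behind the very strong condition can fail for non-Gaussian inputs \cite{XCC}. It is easy to see that the loss caused by a link tends to zero as its gain grows. We know of no earlier proof that the loss is exactly zero at a finite gain when the other links are arbitrary.

In this paper, we ask whether the very strong links of \cite{CS} can still be deleted when the assumption on the remaining links is dropped. They can, for any number of users, provided that the very strong condition is modified. Each transmit power is replaced by a larger quantity $\kappa_k$, determined by the receivers that hear transmitter $k$, and a factor of 4 is inserted (Theorem~\ref{Thm:Main}). The proof does not identify the optimal codes. It shows that every Pareto-optimal code has a sub-Gaussian property, and that this property is enough to decode a strong interferer. We then show that the unmodified condition is insufficient by any constant factor, and that the order of $\kappa_k$ cannot be lowered in general (Theorem~\ref{Thm:Three}). Finally, two links that end at the same receiver may remain harmful however strong they both are (Theorem~\ref{Thm:Four}).

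Some of the tools are borrowed. Bounding a correlation by a mutual information is the method of \cite{RZ}. Our decoding lemma is in the spirit of the sub-Gaussian comparison theorem \cite{vanHandel}, for which an estimation-theoretic treatment appears in \cite{IE}, and it uses the familiar device of resampling from the posterior. The examples combine lattice alignment as in \cite{SJVJ} with the corner point argument of \cite{PW,BPS}.

Section~\ref{Model} gives the system model. The results are stated in Section~\ref{Main} and proved in the appendices. Section~\ref{Conclusion} lists what remains open.

\section{System Model}
\label{Model}
The $K$-user Gaussian IC is described by
\begin{align*}
Y_j=\sum_{i=1}^K h_{ij}X_i+Z_j,\qquad j=1,\dots,K.
\end{align*}
Here $h_{ij}\in\mathbb{R}$ is the gain of the link $(i,j)$ from transmitter $i$ to receiver $j$, and $h_{jj}\neq0$. All signals are blocks in $\mathbb{R}^n$. The noises $Z_j\sim\mathcal{N}(0,I_n)$ are independent of the inputs, and $Z$ denotes a further independent noise with this law.

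Transmitter $i$ maps a uniform message $M_i$ to a codeword $X_i$ with $\|X_i\|^2\leq nP$, where $P>0$. The messages are independent. Unequal powers can be absorbed into the gains. A sequence of codes \emph{attains} $\mathbf{R}=(R_1,\dots,R_K)$ if its lengths tend to infinity, its rates tend to $\mathbf{R}$, and its average error probability tends to zero. The capacity region $\mathcal{C}$ is the set of tuples that can be attained. It is compact and closed under lowering rates. A point of $\mathcal{C}$ is \emph{Pareto-optimal} if no rate can be raised without lowering another.

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. We write $H$ for entropy, $\dent$ for differential entropy, and $\mmse(X|O)=\E\|X-\E[X|O]\|^2$. Terms $o(n)$ refer to a fixed channel. By Fano's inequality, a sequence attaining $\mathbf{R}$ satisfies
\begin{align}
\label{Fano}
I(X_j;Y_j)\geq nR_j-o(n),\quad H(X_j|h_{jj}X_j+Z)=o(n).
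\end{align}
The second relation holds because $Y_j$ is a degraded version of $h_{jj}X_j+Z_j$.

In this notation, the condition of \cite{Carleial,CS} for the link $(i,j)$ to be very strong is
\begin{align}
\label{Classical}
h_{ij}^2\geq h_{ii}^2\Big(1+\sum_{k\neq i}h_{kj}^2P\Big).
\end{align}

\section{Main Result}
\label{Main}
We begin with two definitions and two lemmas, and apply them to an example before stating the general theorem.

\begin{definition}
\label{Def:Pruned}
Let $\mathcal{E}$ be a set of cross links. The \emph{pruned} IC has gains $h^0_{ij}=0$ for $(i,j)\in\mathcal{E}$ and $h^0_{ij}=h_{ij}$ otherwise. Its outputs are $Y_j^0$ and its capacity region is $\mathcal{C}^0$. We set
\begin{align}
\label{Kappa}
N_l=1+P\sum_{m=1}^K(h^0_{ml})^2,\qquad
\kappa_k=\max_{l:\,h^0_{kl}\neq0}\frac{N_l}{(h^0_{kl})^2}.
\end{align}
\end{definition}

The number $\kappa_k$ is finite, exceeds $P$, and does not depend on the deleted gains. At a power cost of $2\kappa_k$ per nat, transmitter $k$ can send extra data that every receiver hearing it can decode first and remove.

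\begin{definition}
A sequence of random vectors $X\in\mathbb{R}^n$ is \emph{weakly sub-Gaussian with parameter $\kappa$} if there are $\delta_n\to0$ such that
\begin{align}
\label{SubG}
\E\big\|\E[X|U]\big\|^2\leq2\kappa\big(I(X;U)+n\delta_n\big)
\end{align}
for every finite-valued $U$ jointly distributed with $X$.
\end{definition}

A vector with law $\mathcal{N}(0,\kappa I_n)$ satisfies (\ref{SubG}) with $\delta_n=0$. A power constraint alone does not imply (\ref{SubG}) for any $\kappa$, but optimality does.

\begin{lemma}
\label{Lem:Optimal}
If a sequence of codes attains a Pareto-optimal point of $\mathcal{C}^0$ on the pruned IC, then each input $X_k$ is weakly sub-Gaussian with parameter $\kappa_k$.
\end{lemma}
\begin{proof}
If (\ref{SubG}) failed, transmitter $k$ could make $U$ public, stop sending $\E[X_k|U]$, and buy more rate with the saved power than it has given up. See Appendix~\ref{App:Optimal}.
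\end{proof}

\begin{lemma}
\label{Lem:Decode}
Let $X,X_1,\dots,X_m$ be independent finite-valued random vectors in $\mathbb{R}^n$, with $m$ fixed. Suppose that $H(X|aX+Z)=o(n)$ for some $a\neq0$, and that each $X_k$ is weakly sub-Gaussian with parameter $\kappa_k>0$. If
\begin{align}
\label{DecodeCond}
b^2\geq4a^2\Big(1+\sum_{k=1}^m b_k^2\kappa_k\Big),
\end{align}
then $H\big(X\,\big|\,bX+\sum_k b_kX_k+Z\big)=o(n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App:Decode}.
\end{proof}

As an example, take the 3-user IC
\begin{align*}
Y_j=X_j+aX_{j+1}+bX_{j-1}+Z_j,
\end{align*}
with indices modulo 3. For $a^2\geq1$ and large $b$, this is a channel of \cite{CS}. Suppose instead that $0<a^2<1$. Deleting the three links of gain $b$ gives the weak cyclic IC studied in \cite{ZY}, and all $\kappa_k$ equal $\kappa=(1+P+a^2P)/a^2$. Assume that
\begin{align}
\label{Cyclic}
b^2\geq4\big(1+(1+a^2)\kappa\big).
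\end{align}
Choose a Pareto-optimal sequence of codes for the cyclic IC and use it on the original channel. By Lemmas~\ref{Lem:Optimal} and~\ref{Lem:Decode}, $H(X_{j-1}|Y_j)=o(n)$. Hence $I(X_j;Y_j)\geq I(X_j;Y^0_j)-o(n)$, and an outer random code recovers the same rates. So $\mathcal{C}=\mathcal{C}^0$ under (\ref{Cyclic}), although we have computed neither region.

The argument uses neither the symmetry nor the number of users.

\begin{theorem}
\label{Thm:Main}
Let $\mathcal{E}$ be a set of cross links of a $K$-user Gaussian IC, and let $\kappa_k$ be given by (\ref{Kappa}). Suppose that, for each receiver $j$, the transmitters $i$ with $(i,j)\in\mathcal{E}$ can be listed as $i_1,\dots,i_r$ so that
\begin{align}
\label{Cond}
h_{i_tj}^2\geq4h_{i_ti_t}^2\Big(1+\sum_{k\notin\{i_1,\dots,i_t\}}h_{kj}^2\kappa_k\Big)
\end{align}
for $t=1,\dots,r$. Then $\mathcal{C}=\mathcal{C}^0$. In particular, a single cross link $(i,j)$ can be deleted whenever
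\begin{align}
\label{Single}
h_{ij}^2\geq4h_{ii}^2\Big(1+\sum_{k\neq i}h_{kj}^2\kappa_k\Big).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Main}.
\end{proof}

The right side of (\ref{Single}) does not depend on $h_{ij}$. Thus the capacity region is eventually constant in each cross gain. Where the result of \cite{CS} applies, its threshold (\ref{Classical}) is smaller than ours. Theorem~\ref{Thm:Main} adds all other values of the remaining links.

The theorem has content already for two users. Let $h_{11}=h_{22}=1$, $h_{21}=a$ with $0<a^2<1$, and $h_{12}=b$. Deleting $(1,2)$ gives $\kappa_2=P+(1+P)/a^2$. Therefore the mixed IC has exactly the capacity region of the one-sided IC whenever
\begin{align*}
b^2\geq4(1+P)\left(1+a^{-2}\right).
\end{align*}
The case $a=0$ shows that the factor 4 cannot be replaced by a number below 1. There $1+\kappa_2=2+P$, every gain with $1\leq b^2<1+P$ reduces capacity \cite{Sato}, and $P$ can be taken large.

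The main difference between (\ref{Classical}) and (\ref{Single}) is that $\kappa_k$ depends on other receivers. The next result shows that such a dependence is necessary. Let $P=1$, $g>0$, $B=1+g^2$ and $0<\eta\leq1$, and consider
\begin{align}
Y_1&=X_1+\tfrac{2}{\sqrt\eta}X_3+Z_1,\nonumber\\
\label{Ex3}
Y_2&=gX_2+\sqrt{B}\,(\sqrt\eta X_1+2X_3)+Z_2,\\
Y_3&=2X_3+Z_3.\nonumber
\end{align}

\begin{theorem}
\label{Thm:Three}
For the IC (\ref{Ex3}), let $\mathcal{E}=\{(3,1)\}$. Every point of $\mathcal{C}$ with $R_2=C(g^2)$ satisfies
\begin{align*}
R_1+R_3\leq C(4+\eta),
\end{align*}
whereas $\mathcal{C}^0$ contains a point with $R_2=C(g^2)$ and
\begin{align*}
R_1+R_3\geq C(4+\eta)+\eta/25.
\end{align*}
Moreover, $\mathcal{C}\neq\mathcal{C}^0$ for all gains in a neighborhood of those in (\ref{Ex3}).
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Three}.
\end{proof}

In this channel, (\ref{Classical}) reads $h_{31}^2\geq8$, while the harmful link has $h_{31}^2=4/\eta$. Letting $\eta\to0$ shows that no threshold depending only on $P$, $h_{33}$, $h_{11}$ and $h_{21}$ can work. On the other hand, $\kappa_1=1+5/\eta$, so (\ref{Single}) reads $h_{31}^2\geq32+80/\eta$. This is at most 28 times the harmful value. Weak links are not the cause, since all nonzero cross links are strong when $B\geq1/\eta$. The cause is that user 1 gains by sending rare bursts, of power comparable to $\kappa_1$, that align with user 3 at receiver 2. The link $(3,1)$ makes the same two signals align at receiver 1, where user 1 has to be decoded.

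Condition (\ref{Cond}) also requires deleted links at one receiver to be separated in strength. This cannot simply be omitted. Let $P=1$ and $t\in\mathbb{R}$, and consider
\begin{align}
Y_1&=X_1+Z_1,\qquad Y_3=2X_3+Z_3,\nonumber\\
\label{Ex4}
Y_2&=X_2+\sqrt2\,(X_1+2X_3)+Z_2,\\
Y_4&=X_4+\sqrt2\,\big(tX_1+(2t+\tfrac1{10})X_3\big)+Z_4.\nonumber
\end{align}

\begin{theorem}
\label{Thm:Four}
For the IC (\ref{Ex4}), let $\mathcal{E}=\{(1,4),(3,4)\}$. Then $\mathcal{C}\neq\mathcal{C}^0$ for every $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Four}.
\end{proof}

\section{Conclusion}
\label{Conclusion}
A cross link of a real Gaussian IC has no effect on the capacity region once it satisfies (\ref{Single}), whatever the other links are. The threshold must take other receivers into account, and its order is attained by a family of 3-user channels. We have not determined the best constant in (\ref{Single}), which lies between 1 and 4. We also leave open whether $|ab|\geq1$ suffices for the 2-user mixed IC, as it does for Gaussian Han--Kobayashi coding.

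\begin{thebibliography}{99}
\bibitem{Carleial} A. B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 5, 1975.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 6, 1981.
\bibitem{Costa} M. H. M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 5, 1985.
\bibitem{MK} A. S. Motahari and A. K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 2, 2009.
\bibitem{ZZC} Y. Zhao, F. Zhu, and B. Chen, ``The Han--Kobayashi region for a class of Gaussian interference channels with mixed interference,'' arXiv:1207.3292.
\bibitem{Claim} ``The capacity of mixed and one-sided Gaussian interference channels,'' arXiv:1509.02953.
\bibitem{Liu} J. Liu, ``Stability of the Gaussian stationary point in the Han--Kobayashi region for Z-interference channels,'' arXiv:2209.00163.
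\bibitem{SJVJ} S. Sridharan, A. Jafarian, S. Vishwanath, and S. A. Jafar, ``Capacity of symmetric $K$-user Gaussian very strong interference channels,'' arXiv:0808.2314.
\bibitem{CS} A. Chaaban and A. Sezgin, ``The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference,'' arXiv:1010.4911.
\bibitem{AR} G. Abhinav and B. S. Rajan, ``Capacity region of $K$-user discrete memoryless interference channels with a mixed strong-very strong interference,'' arXiv:1102.3140.
\bibitem{Farsani} R. K. Farsani, ``Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime,'' arXiv:1207.3035.
\bibitem{Wydaeghe} R. Wydaeghe, ``A counterexample to the conjectured optimality of Gaussian Han--Kobayashi coding,'' arXiv:2612.24778.
\bibitem{XCC} J. Xu, H. Chen, and B. Chen, ``New observations on interference channels under strong and very strong interference,'' in \emph{Proc. IEEE GLOBECOM}, 2010.
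\bibitem{RZ} D. Russo and J. Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, 2020.
\bibitem{vanHandel} R. van Handel, ``On the subgaussian comparison theorem,'' arXiv:2512.18588.
\bibitem{IE} ``Information, estimation and the sub-Gaussian comparison theorem,'' arXiv:2612.31552.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' arXiv:1504.04419.
\bibitem{BPS} R. Bustin, H. V. Poor, and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' arXiv:1404.6690.
\bibitem{ZY} L. Zhou and W. Yu, ``On the capacity of the $K$-user cyclic Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
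\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{Poltyrev} G. Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 2, 1994.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{Lem:Optimal}}
\label{App:Optimal}
This appendix concerns a single IC, with $N_l$ and $\kappa_k$ computed from its own gains, so we drop the superscript $0$. We first show how unused power is converted into rate.

\begin{lemma}
\label{Lem:Coding}
Fix $n$ and a finite-valued $U$. Let $X_1,\dots,X_K\in\mathbb{R}^n$ be independent given $U$, with $\E\|X_l\|^2\leq nP$ for all $l$. Suppose that $\E\|X_k\|^2\leq nP-q$ for some $k$ and $q\geq0$. Then the capacity region contains the tuple given by
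\begin{align*}
nR_l&=I(X_l;Y_l|U),\qquad l\neq k,\\
nR_k&=I(X_k;Y_k|U)+q/(2\kappa_k).
\end{align*}
\end{lemma}
\begin{proof}
Let $s=q/n$, and let $V\sim\mathcal{N}(0,sI_n)$ be independent of everything else. Consider a receiver $l$ with $h_{kl}\neq0$. Put $u=h_{kl}^2s/N_l<1$ and $\bar Y_l=Y_l-\E[Y_l|U]$. Since the inputs are independent given $U$, we have $\E\|\bar Y_l\|^2\leq nN_l(1-u)$. Hence the estimate $(h_{kl}s/N_l)(h_{kl}V+\bar Y_l)$ of $V$ has mean squared error at most $ns(1-u)$. The Gaussian maximum entropy bound gives
\begin{align}
\label{Top}
I(V;Y_l+h_{kl}V|U)\geq-\frac n2\log(1-u)\geq\frac{nu}{2}\geq\frac{q}{2\kappa_k}.
\end{align}

Now regard $n$ channel uses as one symbol, and use random coding with $U$ as the coded time-sharing variable \cite{EK}. Transmitter $l$ draws its codebook from $P_{X_l|U}$. Transmitter $k$ also draws a codebook from $P_V$, of rate below $q/(2\kappa_k)$ per symbol, and sends the sum of its two codewords. By (\ref{Top}), each receiver that hears transmitter $k$ can decode the $V$-codeword and subtract it. Every receiver $l$ is then left with $Y_l$, and decodes its own codeword at any rate below $I(X_l;Y_l|U)$.

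The mean energy per symbol is at most $nP$. After an arbitrarily small fraction of silent symbols is appended, the power constraint holds with probability tending to one. Codewords that violate it are replaced by zero.
\end{proof}

Let a sequence of codes attain the Pareto-optimal point $\mathbf{R}$, and suppose that $X_k$ is not weakly sub-Gaussian with parameter $\kappa_k$. Then there are $\theta>0$ and, for infinitely many $n$, a finite-valued $U$ such that $q=\E\|\E[X_k|U]\|^2$ satisfies
\begin{align}
\label{Violation}
\frac{q}{2\kappa_k}-I(X_k;U)\geq n\theta.
\end{align}
This statement involves only the law of $(X_k,U)$. We may therefore take this pair to be independent of the other inputs and the noises.

Replace $X_k$ by $X_k-\E[X_k|U]$, whose mean energy is at most $nP-q$. Given $U$, this only shifts $X_k$ and the outputs by known vectors, so no mutual information conditioned on $U$ changes. For $l\neq k$, the independence of $X_l$ and $U$ gives
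\begin{align*}
I(X_l;Y_l|U)\geq I(X_l;Y_l)\geq nR_l-o(n).
\end{align*}
For user $k$, the chain rule gives
\begin{align*}
I(X_k;Y_k|U)&\geq I(X_k;Y_k)-I(X_k;U)\\
&\geq nR_k-I(X_k;U)-o(n).
\end{align*}
By Lemma~\ref{Lem:Coding} and (\ref{Violation}), the capacity region contains tuples with $R'_l\geq R_l-o(1)$ for $l\neq k$ and $R'_k\geq R_k+\theta-o(1)$. A limit point of these tuples contradicts the Pareto optimality of $\mathbf{R}$.

\section{Proof of Lemma \ref{Lem:Decode}}
\label{App:Decode}
A decodable code has little entropy near any estimate of its codeword. The following lemma makes this precise.

\begin{lemma}
\label{Lem:Local}
Let $X\in\mathbb{R}^n$ be finite-valued, let $O$ be jointly distributed with $X$, and let $\phi$ be an estimator with $\E\|X-\phi(O)\|^2\leq nd$. Then
\begin{align*}
H(X|O)\leq nC(a^2d)+H(X|aX+Z).
\end{align*}
\end{lemma}
\begin{proof}
Take $Z$ independent of $(X,O)$. Then
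\begin{align*}
H(X|O)&\leq I(X;aX+Z|O)+H(X|aX+Z),\\
I(X;aX+Z|O)&\leq\dent\big(a(X-\phi(O))+Z\big)-\dent(Z).
\end{align*}
The last difference is at most $nC(a^2d)$ by the maximum entropy bound.
\end{proof}

Write $W=\sum_kb_kX_k+Z$ and $Y=bX+W$, and let $\nu=1+\sum_kb_k^2\kappa_k$. Draw $X'$ from the posterior $P_{X|Y}$, independently of all other variables given $Y$. Set
\begin{align*}
\Delta=X'-X,\qquad nd=\E\|\Delta\|^2.
\end{align*}
We will show that $d\to0$. The pairs $(X,Y)$ and $(X',Y)$ have the same law. Hence $\E\langle Y,\Delta\rangle=0$ and $\E\langle X,\Delta\rangle=-nd/2$, so that
\begin{align}
\label{Corr}
\E\langle W,\Delta\rangle=bnd/2.
\end{align}
Applying Lemma~\ref{Lem:Local} to $X'$, with $X$ as its estimate, gives
\begin{align}
\label{Ent}
H(X'|X)\leq nC(a^2d)+o(n).
\end{align}

Next we bound the correlation (\ref{Corr}) in terms of the entropy (\ref{Ent}). Let
\begin{align*}
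q_0=\E\|\E[Z|\Delta]\|^2,\qquad q_k=\E\|\E[X_k|\Delta]\|^2.
\end{align*}
Any law $Q$ with mean $\mu$ satisfies $D(Q\|\mathcal{N}(0,I_n))\geq\|\mu\|^2/2$, and so $q_0\leq2I(Z;\Delta)$. Since $\Delta$ is finite-valued, (\ref{SubG}) applies to each $q_k$. Thus
\begin{align}
q_0+\sum_{k=1}^m\frac{q_k}{\kappa_k}
&\leq2I(Z;\Delta)+2\sum_{k=1}^mI(X_k;\Delta)+o(n)\nonumber\\
&\stackrel{(a)}{\leq}2I(Z,X_1,\dots,X_m;X,X')+o(n)\nonumber\\
&\stackrel{(b)}{\leq}2H(X'|X)+o(n)\nonumber\\
\label{Qs}
&\leq n\log(1+a^2d)+o(n).
\end{align}
In $(a)$ we used the independence of $Z,X_1,\dots,X_m$ and the fact that $\Delta$ is a function of $(X,X')$. In $(b)$ we used that $X$ is independent of $(Z,X_1,\dots,X_m)$.

Conditioning on $\Delta$ and applying the Cauchy--Schwarz inequality twice, we obtain
\begin{align*}
\big(\E\langle W,\Delta\rangle\big)^2
&\leq nd\Big(\sqrt{q_0}+\sum_k|b_k|\sqrt{q_k}\Big)^2\\
&\leq nd\,\nu\Big(q_0+\sum_k\frac{q_k}{\kappa_k}\Big).
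\end{align*}
Together with (\ref{Corr}) and (\ref{Qs}), this yields
\begin{align*}
\frac{b^2d}{4\nu}\leq\log(1+a^2d)+o(1),
\end{align*}
which also holds trivially if $d=0$. By (\ref{DecodeCond}), the left side is at least $a^2d$. The function $x-\log(1+x)$ is positive and increasing for $x>0$, so $d\to0$. Finally, by (\ref{Ent}),
\begin{align*}
H(X|Y)=H(X'|Y,X)\leq H(X'|X)=o(n).
\end{align*}

\section{Proof of Theorem \ref{Thm:Main}}
\label{App:Main}
Let $\mathcal{V}_j=\{i:(i,j)\in\mathcal{E}\}$. For independent inputs, $X_{\mathcal{V}_j}$ is independent of $(X_j,Y_j^0)$, so
\begin{align}
I(X_j;Y_j^0)&=I(X_j;Y_j,X_{\mathcal{V}_j})\nonumber\\
\label{Chain}
&=I(X_j;Y_j)+I(X_j;X_{\mathcal{V}_j}|Y_j).
\end{align}
In particular, $I(X_j;Y_j)\leq I(X_j;Y_j^0)$. By (\ref{Fano}) and Lemma~\ref{Lem:Coding}, with constant $U$ and $q=0$, it follows that $\mathcal{C}\subseteq\mathcal{C}^0$.

For the reverse inclusion, note that every point of the compact set $\mathcal{C}^0$ is dominated by a Pareto-optimal point. It suffices to show that such a point $\mathbf{R}$ lies in $\mathcal{C}$. Take a sequence of codes attaining $\mathbf{R}$ on the pruned IC, and apply its inputs to the original IC. By Lemma~\ref{Lem:Optimal}, each $X_k$ is weakly sub-Gaussian with parameter $\kappa_k$. By (\ref{Fano}) for the pruned IC, $H(X_i|h_{ii}X_i+Z)=o(n)$ for every $i$.

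Fix a receiver $j$ with its list $i_1,\dots,i_r$, and let
\begin{align*}
Y_j^{(t)}=h_{i_tj}X_{i_t}+\sum_{k\notin\{i_1,\dots,i_t\}}h_{kj}X_k+Z_j.
\end{align*}
Condition (\ref{Cond}) is (\ref{DecodeCond}) for this observation of $X_{i_t}$. Lemma~\ref{Lem:Decode} therefore gives $H(X_{i_t}|Y_j^{(t)})=o(n)$. Since $Y_j^{(t)}$ is a function of $Y_j$ and $X_{i_1},\dots,X_{i_{t-1}}$, the chain rule gives
\begin{align*}
H(X_{\mathcal{V}_j}|Y_j)\leq\sum_{t=1}^rH(X_{i_t}|Y_j^{(t)})=o(n).
\end{align*}
By (\ref{Chain}), we get $I(X_j;Y_j)\geq nR_j-o(n)$ for every $j$. Lemma~\ref{Lem:Coding}, applied to the original IC with constant $U$ and $q=0$, shows that $\mathbf{R}\in\mathcal{C}$.

\section{Proof of Theorem \ref{Thm:Three}}
\label{App:Three}
We use three published facts. Here $W_2$ is the quadratic Wasserstein distance between the laws of its arguments.
\begin{itemize}
\item If $A$ and $\tilde A$ are independent of $Z$ and have mean energy at most $n\rho$, then \cite[Corollary 4]{PW}
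\begin{align}
\label{PWineq}
|\dent(A+Z)-\dent(\tilde A+Z)|\leq c\sqrt n\,W_2(A+Z,\tilde A+Z),
\end{align}
where $c=3\sqrt{1+\rho}+4\sqrt\rho$.
\item If $G\sim\mathcal{N}(0,BI_n)$, then $W_2^2(A,G)\leq2B\,D(P_A\|P_G)$ \cite{Talagrand}.
\item If $\E\|T\|^2<\infty$, the function $J_T(s)=I(T;\sqrt sT+Z)$ has derivative $\frac12\mmse(T|\sqrt sT+Z)$, and this derivative is nonincreasing in $s$ \cite{GSV}.
\end{itemize}
The next lemma is the corner point argument of \cite{PW,BPS} in the form that we need.

\begin{lemma}
\label{Lem:Corner}
Let $P=1$, $g>0$ and $B=1+g^2$. Suppose that $Y_l=gX_l+\sqrt B\,T+Z_l$, where $T$ is a fixed linear combination of the other inputs. Along any sequence of codes attaining a tuple with $R_l=C(g^2)$, we have
\begin{align*}
\mmse(T|\sqrt B\,T+Z)=o(n),
\end{align*}
and $J_T(s)=J_T(1)+o(n)$ for every fixed $s\geq1$.
\end{lemma}
\begin{proof}
Let $G\sim\mathcal{N}(0,BI_n)$. The power constraint and (\ref{Fano}) give
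\begin{align*}
D(P_{gX_l+Z}\|P_G)\leq nC(g^2)-I(X_l;gX_l+Z)=o(n).
\end{align*}
Hence $W_2(gX_l+Z,G)=o(\sqrt n)$. Adding the independent vector $\sqrt B\,T$ to both arguments does not increase this distance. Since $G$ has the law of $gZ'+Z$ for an independent copy $Z'$ of $Z$, (\ref{PWineq}) applies and gives
\begin{align*}
\dent(Y_l)&=\dent(\sqrt B\,T+G)+o(n)\\
&=nC(g^2)+\dent(T+Z)+o(n).
\end{align*}
Subtracting $\dent(\sqrt B\,T+Z)$, we find
\begin{align*}
I(X_l;Y_l)=nC(g^2)+J_T(1)-J_T(B)+o(n).
\end{align*}
By (\ref{Fano}), $J_T(B)-J_T(1)=o(n)$. As $J_T'$ is nonnegative and nonincreasing, for $s\geq B$ we have
\begin{align*}
J_T'(s)\leq\frac{J_T(B)-J_T(1)}{B-1}=o(n).
\end{align*}
Both claims follow.
\end{proof}

\emph{Outer bound with the link.}
Let $T=\sqrt\eta X_1+2X_3$, so that $Y_1=T/\sqrt\eta+Z_1$. Consider codes attaining a point of $\mathcal{C}$ with $R_2=C(g^2)$. Because $2/\sqrt\eta\geq2$, the output $Y_3$ is a degraded version of $Y_1-X_1$. Hence, as in \cite{Sato},
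\begin{align*}
n(R_1+R_3)&\leq I(X_1;Y_1)+I(X_3;Y_1|X_1)+o(n)\\
&=J_T(1/\eta)+o(n)\\
&=J_T(1)+o(n)\\
&\leq nC(4+\eta)+o(n).
\end{align*}
The third line is Lemma~\ref{Lem:Corner}. The last line holds because $X_1$ and $X_3$ are independent, so that $\E\|T-\E T\|^2\leq n(4+\eta)$.

\emph{Achievability without the link.}
We share time between two modes. In both, user 2 employs a random Gaussian codebook with variance arbitrarily close to 1 from below. Averaged over this codebook, $Y_2/\sqrt B$ equals $T$ plus white Gaussian noise of variance at most 1. Whenever receiver 2 can recover $T$, it subtracts it and supports any rate below $C(g^2)$.

In the first mode, user 1 is silent and user 3 employs a Gaussian codebook. Receivers 2 and 3 can both decode it at any rate below $C(4)$.

The second mode uses lattices. For each $\sigma>1$, there are lattices $\Lambda_n\subset\mathbb{R}^n$ of covolume $(2\pi e\sigma^2)^{n/2}$ for which nearest-point decoding in white Gaussian noise of variance at most 1 has vanishing error probability \cite{Poltyrev}. Averaging over shifts, some translate $\Lambda_n+v$ has at least $e^{n\log(2/\sigma)-o(n)}$ points in the ball of radius $2\sqrt n$. Users 1 and 3 select points $L_1$ and $L_3$ from this set and send
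\begin{align*}
X_1=L_1/\sqrt\eta,\qquad X_3=L_3/2.
\end{align*}
Their powers are at most $4/\eta$ and $1$. The vector $T=L_1+L_3$ lies in $\Lambda_n+2v$, so receiver 2 can recover it. Receivers 1 and 3 observe $L_1+\sqrt\eta Z_1$ and $L_3+Z_3$, after scaling, and can decode as well. As $\sigma\downarrow1$, both rates approach $\log2$.

We use the second mode for a fraction $\eta/4$ of the time, which meets the power constraint of user 1. This gives a point of $\mathcal{C}^0$ with $R_2=C(g^2)$ and
\begin{align*}
R_1+R_3&=\Big(1-\frac\eta4\Big)C(4)+\frac\eta2\log2\\
&=C(4)+\frac\eta8\log\frac{16}5.
\end{align*}
Now $\frac18\log\frac{16}5>0.145$ and $C(4+\eta)\leq C(4)+\eta/10$. Thus $R_1+R_3\geq C(4+\eta)+\eta/25$.

\emph{Nearby gains.}
Take two gain matrices in a bounded set whose entries differ by at most $\theta$, and feed both channels the same inputs and noise. By (\ref{PWineq}), the two values of
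\begin{align*}
I(X_j;Y_j)=\dent(Y_j)-\dent(Y_j-h_{jj}X_j)
\end{align*}
differ by at most $c'n\theta$, where $c'$ does not depend on $n$ or on the code. By (\ref{Fano}) and Lemma~\ref{Lem:Coding}, the capacity region is therefore continuous in the gains, in the Hausdorff metric. The compact sets $\mathcal{C}$ and $\mathcal{C}^0$ differ for the gains in (\ref{Ex3}), so they differ for all nearby gains.

\section{Proof of Theorem \ref{Thm:Four}}
\label{App:Four}
In the pruned IC, user 4 is isolated, and users 1, 2 and 3 form the pruned channel of Theorem~\ref{Thm:Three} with $g=\eta=1$. Hence $\mathcal{C}^0$ contains a point with
\begin{align}
\label{Pt4}
R_2=R_4=C(1),\qquad R_1+R_3\geq C(5)+\tfrac1{25}.
\end{align}

Now fix $t$, and consider codes attaining a point of $\mathcal{C}$ with $R_2=R_4=C(1)$. Put
\begin{align*}
T&=X_1+2X_3,\qquad S=tT+\tfrac1{10}X_3,\\
O&=(\sqrt2\,T+Z,\ \sqrt2\,S+Z'),
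\end{align*}
where $Z'$ is an independent copy of $Z$. Lemma~\ref{Lem:Corner} applies at receivers 2 and 4, and shows that $\mmse(T|O)$ and $\mmse(S|O)$ are $o(n)$. The same then holds for the linear combinations $X_3=10(S-tT)$ and $X_1=T-2X_3$. By Lemma~\ref{Lem:Local} and (\ref{Fano}), $H(X_1,X_3|O)=o(n)$. Therefore
\begin{align*}
n(R_1+R_3)\leq I(X_1,X_3;O)+o(n).
\end{align*}

Write $Z'=Z_a+Z_b$, with independent terms of law $\mathcal{N}(0,\frac12I_n)$. Then $O$ is a function of the three observations
\begin{align*}
\sqrt2\,T+Z,\qquad\sqrt2\,tT+Z_a,\qquad\tfrac{\sqrt2}{10}X_3+Z_b,
\end{align*}
which are independent given $(X_1,X_3)$. The first two together are equivalent to $\sqrt{2+4t^2}\,T+Z$. The third is a Gaussian channel with signal-to-noise ratio at most $1/25$. Using Lemma~\ref{Lem:Corner} at receiver 2 once more,
\begin{align*}
I(X_1,X_3;O)&\leq J_T(2+4t^2)+nC(\tfrac1{25})\\
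&\leq nC(5)+\tfrac{n}{50}+o(n).
\end{align*}
Thus $R_1+R_3\leq C(5)+\frac1{50}$, and the point (\ref{Pt4}) does not belong to $\mathcal{C}$.

\end{document}
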